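# SHORTER TOURS AND MATCHINGS IN THE UNIT SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider how cheaply $n$ arbitrary points in the unit Euclidean square can be toured and, for even $n$, perfectly matched. Apart from additive constants, the strip algorithm of Supowit, Plaisted and Reingold guarantees a tour of cost $\sqrt2\sqrt n$ and hence a matching of cost $\sqrt n/\sqrt2$. Karloff lowered the tour constant from $1.414$ to $1.392$. We give a polynomial time heuristic whose tour always costs at most

$$\sqrt{2-2/\pi}\,\sqrt n+6<1.168\sqrt n+6,$$

and which therefore finds a matching of cost less than $.584\sqrt n+3$. The same leading terms are obtained with $O(n\log n)$ operations on real numbers, at an extra cost of $o(\sqrt n)$. No tour constant below $(4/3)^{1/4}=1.074\ldots$ is possible, so the new one is within 9 percent of the best possible.

## INTRODUCTION

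Let $P$ be a set of $n\ge2$ points in the unit square, and let the cost of an edge be its Euclidean length. We want a traveling salesman tour of $P$, and a perfect matching if $n$ is even, whose costs are small however the points are placed. Such matchings arise in limiting the wasted pen movement of a plotter [11]. As in [11], a heuristic is judged by the largest absolute cost it can incur on $n$ points.

The best explicit guarantees of Supowit, Plaisted and Reingold [11], [12] come from their strip algorithm. It builds a tour of cost at most $\sqrt{2n}+O(1)$, a bound that goes back to Few [4], and takes alternate edges to get a matching. Karloff [7] improved the tour bound to $1.392\sqrt n+O(1)$, and to our knowledge this is still the best published (see [1]). In the other direction, points of a hexagonal grid force a tour of cost $(4/3)^{1/4}\sqrt n-o(\sqrt n)$ [3], [4], and a matching of half that cost.

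We lower the tour constant to

$$\gamma=\sqrt{2-2/\pi}=1.1676\ldots,$$

which closes about 70 percent of the gap between Karloff's bound and the grid. We do not determine the exact constant.

Our heuristic uses no strips. It fixes a direction and covers $P$ as cheaply as possible by paths that advance in that direction. This is an assignment problem, and we bound its cost on average over all directions by means of the dual.

Several ingredients are borrowed. The reduction of chain covers to bipartite matching is Fulkerson's [5]. Letting paths end on the boundary is the device of Redmond and Yukich [10]. Dual variables for tours and matchings were interpreted geometrically by Jünger and Pulleyblank [6]. Deriving a global bound from a pointwise inequality and a Jacobian of integral zero is the translation method of Murat, Tartar, Lurie and Cherkaev in the theory of composites (see [9]). The new steps are the application of that method to the duals for all directions at once, and the inequality it requires (Lemma 4).

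Running times count arithmetic operations, comparisons and square roots of real numbers at unit cost.

## BOUNDED EUCLIDEAN REGIONS

Since we will later cut the square into pieces, we let $P$ be a set of $n\ge1$ points in any closed rectangle $R$, of area $A$ and perimeter $L$. Let $d(z)$ be the distance from $z$ to the complement of $R$. Thus $|d(z)-d(z')|\le|z-z'|$, and $d$ vanishes outside the interior of $R$.

### The Chain Algorithm

For $0\le\theta<\pi$ let $e_\theta=(\cos\theta,\sin\theta)$. Call $\theta$ *regular* if the inner products $\langle p,e_\theta\rangle$, $p\in P$, are distinct. For regular $\theta$, write $p\prec q$ if $\langle p,e_\theta\rangle<\langle q,e_\theta\rangle$. At most $\binom n2$ angles are not regular. They cut $[0,\pi)$ into $O(n^2)$ intervals, on each of which the order $\prec$ is fixed.

A *$\theta$-cover* is a partition of $P$ into chains $p_1\prec\cdots\prec p_k$, where $k\ge1$ may vary from chain to chain. Such a chain costs

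$$d(p_1)+|p_1-p_2|+\cdots+|p_{k-1}-p_k|+d(p_k).$$

Let $C(\theta)$ be the least total cost of a $\theta$-cover. The algorithm is as follows.

1. For one $\theta$ in each interval, find a $\theta$-cover of cost $C(\theta)$. Keep the cheapest of these covers.
2. Join the ends of its chains to the boundary of $R$, and add pieces of the boundary to get a connected multigraph with all degrees even.
3. Follow an Eulerian circuit, listing the points of $P$ in order of first appearance. This is the tour.
4. If a matching is wanted, split the tour into its two sets of alternate edges and take the cheaper set.

Step 3 is the usual shortcutting, as in [2]. By the triangle inequality it does not increase the cost. The first two lemmas supply steps 1 and 2.

**Lemma 1:** Let $\theta$ be regular. A $\theta$-cover of cost $C(\theta)$ can be found in time $O(n^3)$. Moreover, there are real numbers $a_p,b_p$ ($p\in P$) such that $\sum_p(b_p-a_p)=C(\theta)$ and

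$$a_p\ge-d(p),\qquad b_p\le d(p),\qquad b_q\le a_p+|p-q|\quad\text{whenever }p\prec q.\tag{1}$$

**Proof:** Take nonnegative variables $s_p,t_p$ for $p\in P$ and $x_{pq}$ for $p\prec q$. Minimize

$$\sum_{p\prec q}|p-q|\,x_{pq}+\sum_p d(p)(s_p+t_p)$$

subject to

$$s_q+\sum_{p:\,p\prec q}x_{pq}=1\quad(q\in P),\qquad t_p+\sum_{q:\,p\prec q}x_{pq}=1\quad(p\in P).$$

In an integer solution, each point either starts a chain or has one predecessor, and either ends a chain or has one successor. There are no cycles because $\prec$ is an order. So the integer solutions are exactly the $\theta$-covers, with the correct costs.

The constraint matrix is the incidence matrix of a bipartite graph together with unit columns, and is therefore totally unimodular. Hence the linear program has optimum $C(\theta)$. Give the two families of equations the multipliers $b_q$ and $-a_p$. The dual program then maximizes $\sum_p(b_p-a_p)$ subject to (1), and the duality theorem provides the required numbers.

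Finally, eliminating $s$ and $t$ leaves a maximum weight bipartite matching problem with weights $d(p)+d(q)-|p-q|$. The Hungarian method solves it in time $O(n^3)$. QED Lemma 1

**Lemma 2:** From a $\theta$-cover of cost $C$ one can build, in time $O(n\log(n+1))$, a connected multigraph with $O(n)$ edges and all degrees even, whose vertices include $P$ and the corners of $R$, and whose cost is at most $C+\frac32L$.

**Proof:** Join each of the two ends of each chain to a new vertex, called a *foot*, at a nearest point of the boundary. Vertices that happen to coincide are kept distinct. The resulting paths cost $C$. Add the boundary of $R$ as a cycle through the corners and the feet, at cost $L$.

The graph is now connected, and its vertices of odd degree are the feet. They divide the cycle into an even number of arcs. Double the cheaper of the two sets of alternate arcs, at cost at most $L/2$. The time is dominated by sorting the feet. QED Lemma 2

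The whole algorithm thus takes time $O(n^5)$.

### The Average Cost of a Cover

We now bound the mean of $C(\theta)$. Write

$$E[f]=\frac1\pi\int_0^\pi f(\theta)\,d\theta,$$

ignoring the finitely many angles that are not regular.

The plan is to extend each dual solution to a function on the plane that drops by at least $b_p-a_p$ at $p$. From the gradients of these functions we form a quantity whose integral over the plane is zero. Each point of $P$ contributes minus the square of its mean drop, while the rest of $R$ contributes at most $\gamma^2$ per unit area.

Choose the numbers of Lemma 1 once for each interval of regular angles. Define

$$h_\theta(z)=\min\Big(\{d(z)\}\cup\{a_p+|z-p| : p\in P,\ \langle z-p,e_\theta\rangle>0\}\Big).$$

This is a one-sided form of McShane's familiar extension of a Lipschitz function by cones. It is a Borel function of $(z,\theta)$. Also let

$$g_p(\theta)=\max\{h_\theta(p)-a_p,\,0\},$$

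which is a step function of $\theta$.

**Lemma 3:** For regular $\theta$ the following hold.

(i) $|h_\theta(z)|\le d(z)$ for all $z$.

(ii) If $|v|=1$, $\langle v,e_\theta\rangle\ge0$ and $t\ge0$, then $h_\theta(z+tv)\le h_\theta(z)+t$.

(iii) $\sum_pg_p(\theta)\ge C(\theta)$.

(iv) For every $p\in P$ and every vector $y$,

$$\lim_{\varepsilon\to0^+}h_\theta(p+\varepsilon y)=\begin{cases}h_\theta(p)-g_p(\theta)&\text{if }\langle y,e_\theta\rangle>0,\\ h_\theta(p)&\text{otherwise.}\end{cases}$$

**Proof:** By definition $h_\theta\le d$. By (1), $a_p+|z-p|\ge-d(p)+|z-p|\ge-d(z)$. This gives (i).

Every term in the minimum at $z$ also occurs in the minimum at $z+tv$, where it is larger by at most $t$. This gives (ii).

The terms in the minimum at $p$ are $d(p)$ and the numbers $a_q+|p-q|$ with $q\prec p$. By (1) each is at least $b_p$. Hence $g_p(\theta)\ge b_p-a_p$, which gives (iii).

Since $\theta$ is regular, for small $\varepsilon$ a point $q\ne p$ supplies a term at $p+\varepsilon y$ exactly when $q\prec p$. The least of these terms and $d(p+\varepsilon y)$ tends to $h_\theta(p)$. The point $p$ itself supplies a term exactly when $\langle y,e_\theta\rangle>0$, and this term tends to $a_p$. Since $\min\{h_\theta(p),a_p\}=h_\theta(p)-g_p(\theta)$, we have (iv). QED Lemma 3

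For plane vectors let $v\times w=v_1w_2-v_2w_1$. For a bounded measurable function $\xi:[0,\pi)\to\mathbb R^2$, define

$$S(\xi)=\iint_{0\le\theta<\varphi<\pi}\xi(\theta)\times\xi(\varphi)\,d\theta\,d\varphi,\qquad \Phi(\xi)=2E\big[\langle\xi(\theta),e_\theta\rangle\big]-\frac2{\pi^2}S(\xi).$$

The constant $\gamma$ comes from the next lemma, in which equality holds for $\xi(\theta)=e_\theta$.

**Lemma 4:** Suppose that, for almost every $\theta$, we have $\langle\xi(\theta),v\rangle\le1$ for all unit vectors $v$ with $\langle v,e_\theta\rangle\ge0$. Then $\Phi(\xi)\le2-2/\pi$.

**Proof:** Identify the plane with the complex numbers, so that $e_\theta=\exp(i\theta)$ and $v\times w=\operatorname{Im}(\bar vw)$. Write $\xi(\theta)=(x+iy)e_\theta$, where $x$ and $y$ are real functions of $\theta$.

Taking $v=\pm ie_\theta$ shows that $|y|\le1$. Where $x>0$, taking $v=\xi/|\xi|$ shows that $x^2+y^2\le1$. So in all cases $x\le\sqrt{1-y^2}$. Put

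$$\alpha=1-\sqrt{1-y^2},\qquad\mu=\sqrt{1-y^2}-x,\qquad u=(1-\alpha+iy)e_\theta.$$

Then

$$\xi=u-\mu e_\theta,\qquad|u|=1,\qquad\mu\ge0,\qquad\alpha\ge0,\qquad y^2=2\alpha-\alpha^2\le2\alpha.$$

Let $\sigma=E[\alpha]$. For odd integers $j$ let $u_j=E[u\exp(-ij\theta)]$. The functions $\exp(ij\theta)$, $j$ odd, form a complete orthonormal system with respect to $E$, being the Fourier system of period $\pi$ multiplied by $\exp(i\theta)$. Hence

$$\sum_{j\text{ odd}}|u_j|^2=1,\qquad\operatorname{Re}u_1=1-\sigma.\tag{2}$$

We need three claims.

**Claim 1:** $\Phi(\xi)\le\Phi(u)$.

**Proof:** Expanding the product gives

$$S(\xi)=S(u)+\iint_{\theta<\varphi}\mu(\theta)\mu(\varphi)\sin(\varphi-\theta)\,d\theta\,d\varphi-\int_0^\pi\mu(\theta)\int_0^\pi\operatorname{sgn}(\varphi-\theta)\;e_\theta\times u(\varphi)\,d\varphi\,d\theta.$$

The second term is nonnegative. The inner integral in the third is at most $\pi$, since $|u|=1$. Thus $S(\xi)\ge S(u)-\pi^2E[\mu]$. Also $E[\langle\xi,e_\theta\rangle]=E[\langle u,e_\theta\rangle]-E[\mu]$. When these are substituted in $\Phi$, the multiples of $E[\mu]$ cancel. QED Claim 1

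**Claim 2:** $S(u)=\pi\sum_{j\text{ odd}}|u_j|^2/j$.

**Proof:** Define

$$(Ju)(\theta)=\frac12\Big(\int_0^\theta u-\int_\theta^\pi u\Big).$$

By the antisymmetry of $\times$ we have $S(u)=\int_0^\pi(Ju)\times u\,d\theta$. The operator $J$ is bounded on $L^2$, and for odd $j$ it sends $\exp(ij\theta)$ to $\exp(ij\theta)/(ij)$. Parseval's identity gives

$$S(u)=\pi\operatorname{Im}\sum_j\overline{\Big(\frac{u_j}{ij}\Big)}u_j=\pi\sum_j\frac{|u_j|^2}j.$$

QED Claim 2

**Claim 3:** $|u_{-1}|^2-|u_3|^2\le4\sqrt{8/27}\;\sigma^{3/2}$.

**Proof:** Let $\hat\alpha=E[\alpha\exp(-2i\theta)]$ and $\hat y=E[y\exp(-2i\theta)]$. Then

$$u_3=-\hat\alpha+i\hat y,\qquad\overline{u_{-1}}=-\hat\alpha-i\hat y.$$

Write $\hat\alpha=\tau\exp(-i\psi)$ with $\tau\ge0$, and put $\chi=2\theta-\psi$. Then $\tau=E[\alpha\cos\chi]\le\sigma$, and

$$|u_{-1}|^2-|u_3|^2=4\operatorname{Re}\big(\overline{\hat\alpha}\,i\hat y\big)=4\tau E[y\sin\chi].$$

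Since $\sin^2\chi=(1-\cos\chi)(1+\cos\chi)$ and $y^2\le2\alpha$, the Cauchy–Schwarz inequality gives

$$\big(E[y\sin\chi]\big)^2\le E\big[y^2(1-\cos\chi)\big]\,E[1+\cos\chi]\le2(\sigma-\tau).$$

So the left side of the claim is at most $4\sqrt{2\tau^2(\sigma-\tau)}$. On $0\le\tau\le\sigma$, the maximum of $\tau^2(\sigma-\tau)$ is $4\sigma^3/27$. QED Claim 3

We now combine the claims. For every odd $j\ne-1$ we have $\frac1j+\frac13\ge0$. Using (2), discarding all terms except $j=1,3,-1$, and applying Claim 3, we get

$$\begin{aligned}\sum_j\frac{|u_j|^2}j&=-\frac13+\sum_j\Big(\frac1j+\frac13\Big)|u_j|^2\\&\ge-\frac13+\frac43(1-\sigma)^2-\frac23\big(|u_{-1}|^2-|u_3|^2\big)\\&\ge1-\frac83\sigma-\kappa\sigma^{3/2}+\frac43\sigma^2,\end{aligned}$$

where $\kappa=\frac83\sqrt{8/27}$. By Claims 1 and 2,

$$\Phi(\xi)\le2(1-\sigma)-\frac2\pi\sum_j\frac{|u_j|^2}j\le2-\frac2\pi-\frac{2\sigma}\pi\Big[\Big(\pi-\frac83\Big)-\kappa\sqrt\sigma+\frac43\sigma\Big].$$

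The bracket is a quadratic in $\sqrt\sigma$. It is always positive, because

$$\kappa^2=\frac{512}{243}<2.2<2.5<\frac{16}3\Big(\pi-\frac83\Big).$$

QED Lemma 4

The functions $h_\theta$ are discontinuous, so we smooth them before taking gradients. Fix a smooth, nonnegative, rotationally symmetric function $\rho$ with integral 1 that vanishes outside the unit disk. For $\varepsilon>0$ put

$$h^\varepsilon_\theta(z)=\int h_\theta(z-\varepsilon y)\rho(y)\,dy,\qquad F_\varepsilon(z)=\Phi\big(\theta\mapsto\nabla h_\theta^\varepsilon(z)\big).$$

Let $R_\varepsilon$ be the set of points within distance $\varepsilon$ of $R$. By Lemma 3(i), each $h^\varepsilon_\theta$ is smooth and supported in $R_\varepsilon$. For fixed $\varepsilon$, its gradient is measurable and bounded as a function of $(z,\theta)$. This justifies the changes in the order of integration below.

**Lemma 5:** $F_\varepsilon$ vanishes outside $R_\varepsilon$, is at most $\gamma^2$ everywhere, and has integral zero over the plane.

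**Proof:** The first assertion follows from the support of $h^\varepsilon_\theta$.

Lemma 3(ii) is preserved when translates of $h_\theta$ are averaged, so it holds for $h^\varepsilon_\theta$. Differentiating at $t=0$ gives $\langle\nabla h^\varepsilon_\theta(z),v\rangle\le1$ for all unit $v$ with $\langle v,e_\theta\rangle\ge0$. Lemma 4 now gives the second assertion.

If $f$ and $g$ are smooth with compact support, then $\int\nabla f=0$, and

$$\int\nabla f\times\nabla g=\int\big(\partial_1(f\,\partial_2g)-\partial_2(f\,\partial_1g)\big)=0.$$

Apply this with $f=h^\varepsilon_\theta$ and $g=h^\varepsilon_\varphi$, and integrate over the angles. Both terms of $F_\varepsilon$ then have integral zero. QED Lemma 5

**Lemma 6:** For each $p\in P$,

$$\lim_{T\to\infty}\ \lim_{\varepsilon\to0^+}\int_{|z-p|<T\varepsilon}F_\varepsilon(z)\,dz=-\big(E[g_p]\big)^2.$$

**Proof:** Magnify the neighborhood of $p$ by setting

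$$W_\varepsilon(w,\theta)=\varepsilon\,(\nabla h_\theta^\varepsilon)(p+\varepsilon w)=\int h_\theta(p+\varepsilon y)\,\nabla\rho(w-y)\,dy.$$

By Lemma 3(i), $W_\varepsilon$ is bounded independently of $\varepsilon$, $w$ and $\theta$. By Lemma 3(iv) and dominated convergence, as $\varepsilon\to0$ it tends to the gradient in $w$ of

$$h_\theta(p)-g_p(\theta)\int_{\langle y,e_\theta\rangle>0}\rho(w-y)\,dy.$$

Let $m(t)=\int\rho(t,s)\,ds$, a nonnegative function with integral 1. By rotational symmetry, the integral just displayed equals $\int_{-\infty}^{\langle w,e_\theta\rangle}m(t)\,dt$. Thus

$$W_\varepsilon(w,\theta)\longrightarrow-g_p(\theta)\,m(\langle w,e_\theta\rangle)\,e_\theta.$$

The substitution $z=p+\varepsilon w$ gives

$$\int_{|z-p|<T\varepsilon}F_\varepsilon\,dz=2\varepsilon\int_{|w|<T}E\big[\langle W_\varepsilon(w,\theta),e_\theta\rangle\big]\,dw-\frac2{\pi^2}\int_{|w|<T}S\big(W_\varepsilon(w,\cdot)\big)\,dw.$$

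Fix $T$ and let $\varepsilon\to0$. The first term tends to zero. By bounded convergence the second tends to

$$-\frac2{\pi^2}\iint_{\theta<\varphi}g_p(\theta)g_p(\varphi)\,I_T(\theta,\varphi)\,d\theta\,d\varphi,$$

where

$$I_T(\theta,\varphi)=\sin(\varphi-\theta)\int_{|w|<T}m(\langle w,e_\theta\rangle)\,m(\langle w,e_\varphi\rangle)\,dw.$$

The linear map $w\mapsto(\langle w,e_\theta\rangle,\langle w,e_\varphi\rangle)$ has determinant $\sin(\varphi-\theta)>0$. Hence $I_T(\theta,\varphi)$ increases to $(\int m)^2=1$ as $T\to\infty$. By monotone convergence the double limit is

$$-\frac2{\pi^2}\iint_{\theta<\varphi}g_p(\theta)g_p(\varphi)\,d\theta\,d\varphi=-\big(E[g_p]\big)^2.$$

QED Lemma 6

Now fix $T$. For small $\varepsilon$, the disks of radius $T\varepsilon$ about the points of $P$ are disjoint. By Lemma 5, the integral of $F_\varepsilon$ outside these disks is at most $\gamma^2\operatorname{area}(R_\varepsilon)$, while its integral over the whole plane is zero. Therefore

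$$-\sum_{p\in P}\int_{|z-p|<T\varepsilon}F_\varepsilon\,dz\le\gamma^2\operatorname{area}(R_\varepsilon).$$

Let $\varepsilon\to0$ and then $T\to\infty$. Lemma 6 yields

$$\sum_{p\in P}\big(E[g_p]\big)^2\le\gamma^2A.$$

By Lemma 3(iii) and the Cauchy–Schwarz inequality, $E[C]\le\sum_pE[g_p]\le\gamma\sqrt{nA}$. We have proved

**Theorem 1:** For any $n$ points in a rectangle of area $A$,

$$\frac1\pi\int_0^\pi C(\theta)\,d\theta\le\sqrt{(2-2/\pi)\,nA}.$$

The cover kept in step 1 costs no more than this mean. By Lemma 2, the multigraph built in step 2 costs at most

$$\gamma\sqrt{nA}+\tfrac32L.\tag{3}$$

Setting $A=1$ and $L=4$ gives our main result.

**Theorem 2:** Let $P$ be any set of $n\ge2$ points in the unit square. In time $O(n^5)$ the chain algorithm finds a tour of $P$ of cost at most

$$\sqrt{2-2/\pi}\,\sqrt n+6<1.168\sqrt n+6.$$

If $n$ is even, it also finds a perfect matching of cost at most

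$$\tfrac12\sqrt{2-2/\pi}\,\sqrt n+3<.584\sqrt n+3.$$

If step 1 uses a single uniformly random $\theta$, the time drops to $O(n^3)$, and by Theorem 1 the same bounds hold for the expected costs.

### Decomposition Algorithm

The decomposition algorithms of [11] run in time $O(n\log n)$ and have the same worst case constants as the optimizing algorithms, so Theorem 2 improves their guarantees as well. We give a direct version with an explicit lower order term. It uses cells containing nearly equal numbers of points, in the manner of Karp [8].

Let $k$ be an integer with $1\le k\le n$, and let $c=\lceil\sqrt{n/k}\,\rceil$.

1. Cut the square into $c$ vertical slabs, each receiving at most $\lceil n/c\rceil$ points. Cut each slab horizontally into $c$ rectangles, each receiving at most $\lceil n/c^2\rceil\le k$ points. A point on a cut may be assigned to either side.
2. Perform steps 1 and 2 of the chain algorithm in each rectangle. For a rectangle with no points, take just its boundary cycle.
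3. Form the union of these multigraphs, identifying corners that coincide. Finish with steps 3 and 4 of the chain algorithm.

Ties may produce rectangles of area zero. In such a rectangle $d=0$, so there is a cover of cost zero and (3) still holds.

All degrees in the union are even. The union is also connected, since consecutive rectangles in a slab share a corner, as do the bottom rectangles of consecutive slabs. Hence it has an Eulerian circuit.

Let the $i$th rectangle have $n_i$ points, area $A_i$ and perimeter $L_i$. The rectangles in a slab of width $w$ have total perimeter $2+2cw$, so $\sum_iL_i=4c$. By (3) and the Cauchy–Schwarz inequality, the tour costs at most

$$\gamma\sum_i\sqrt{n_iA_i}+\frac32\sum_iL_i\le\gamma\sqrt n+6c.$$

Steps 1 and 3 take time $O(n\log n)$. Since $c^2\le4n/k$, step 2 takes time $O(c^2k^5)=O(nk^4)$. Choosing $k=\lceil(\log_2n)^{1/4}\rceil$ gives

**Theorem 3:** For any $n\ge2$ points in the unit square, a tour of cost at most

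$$\sqrt{2-2/\pi}\,\sqrt n+O\!\left(\frac{\sqrt n}{(\log n)^{1/8}}\right)$$

can be found deterministically in time $O(n\log n)$. If $n$ is even, a perfect matching of at most half this cost can be found in the same time.

## SUMMARY

The table compares the new guarantees with the earlier ones discussed above. Only leading terms are shown, with constants rounded to three places. The matching entry in Karloff's row is half of his tour bound.

| Method | Order of running time | Tour | Matching |
|---|---|---|---|
| Strip [4], [11] | $n\log n$ | $1.414\sqrt n$ | $.707\sqrt n$ |
| Karloff [7] | | $1.392\sqrt n$ | $.696\sqrt n$ |
| Chain (Theorem 2) | $n^5$ | $1.168\sqrt n$ | $.584\sqrt n$ |
| Chain with decomposition (Theorem 3) | $n\log n$ | $1.168\sqrt n$ | $.584\sqrt n$ |
| Lower bound from the hexagonal grid | | $1.075\sqrt n$ | $.537\sqrt n$ |

Table 1. Bounds on worst case costs for $n$ points in the Euclidean unit square.

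The worst case constant for tours therefore lies between $(4/3)^{1/4}$ and $\sqrt{2-2/\pi}$. We leave open whether it equals the lower value.
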